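# Multiscale matrix pencils from nearly $2n$ samples: a classification of the analytic building blocks

Claude

*Autonomous unpublished manuscript*

## Abstract

Sums of $n$ exponentials, cosines, sines, sinc functions or Gaussians of fixed width can be recovered from $2n$ equidistant samples through an $n\times n$ matrix pencil, and the sampling step can be rescaled freely. Such building blocks have so far been found one at a time. We determine which are possible among all functions $g(\phi;t)$ that are holomorphic in the parameter $\phi$ and near $t=0$.

Suppose that, for all large $n$ and at arbitrarily small steps $\Delta$, some $n\times n$ matrix that is linear in the samples at $0,\Delta,\ldots,N\Delta$, with $N\le\rho n$, reveals the number of terms through its rank. In Sections 3–5 we prove the following for $\rho<7/3$. Up to factors depending on one variable and an additive term of finite rank, $g$ is $\exp(\mu(\phi)t)$, $\cosh(\mu(\phi)t)$, $\sinh(\mu(\phi)t)$, or the Cauchy kernel of a compact Riemann surface. If the samples can be read back from the matrix, the same holds for $\rho<3$, and this bound is optimal. Section 2 gives pencils from $2n+O(1)$ samples for the Cauchy kernels.

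In Section 6 we allow any method that computes the Prony polynomial rationally from the first $2n$ samples, and obtain a necessary and sufficient list of building blocks.

Section 7 applies the results to dilates and translates of a fixed function.

## 1 Introduction

Separable reconstruction asks for the $\alpha_i$ and $\phi_i$ in
$$f(t)=\sum_{i=1}^n\alpha_i\,g(\phi_i;t),\qquad f_j:=f(j\Delta), \tag{1}$$
given the samples $f_j$. For $g(\phi;t)=\exp(\phi t)$, de Prony [1] solved it from $2n$ samples, and Hua and Sarkar [2] recast his solution as a generalized eigenvalue problem.

The method has been extended to eigenfunctions of linear operators, in particular of generalized shifts [3–5]. Cuyt and Lee [6] added a selectable scale to the sampling scheme. In [7], continued in [8], they gave $n\times n$ pencils for trigonometric and hyperbolic functions, Chebyshev and spread polynomials, the Gaussian, the sinc function and the gamma function. All use about $2n$ samples, and all but the last work at every scale. For $1/(t-\phi)$, the Loewner matrix [9] plays the same role.

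Each construction rests on an identity special to the function at hand, and none indicates where the list ends. The framework of [10] characterizes the matrices from which a support can be computed, but not the functions for which such matrices can be filled with few samples.

We prove a converse for holomorphic building blocks sampled at $0,\Delta,2\Delta,\ldots$ for arbitrarily small $\Delta$. No differential equation, addition formula or matrix structure is assumed. Theorem 2 treats matrices to which each term contributes rank one, built from at most $\rho n$ samples with $\rho<7/3$. Up to normalization and finite rank, it leaves only one family besides the multiscale examples of [7], namely the Cauchy kernels of compact Riemann surfaces. Theorem 3 treats arbitrary rational reconstruction from exactly $2n$ samples, without a finite rank ambiguity.

The freedom of scale drives the proof. A small matrix forces the samples of one term onto an algebraic curve. The dilations $\Delta\mapsto2\Delta$ and $\Delta\mapsto3\Delta$ act on this curve and leave three possibilities for it. A count of poles then identifies $g$.

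Several tools are borrowed. Lemma 3 is Castelnuovo's argument [11]; see [12] for a related theorem on squares of spaces. Section 4 adapts the orbifold approach to Ritt's theorem on commuting rational maps [13], in the form used by Pakovich [14]. Playing two independent dilations against each other is familiar from $q$-difference equations [15], and an equation close to that of Lemma 6 is studied in [16].

## 2 Multiscale sampling

### 2.1 Revealing the sparsity

A *kernel* is a function $g(\phi;t)$ that is holomorphic for $\phi$ in a disc $\Omega$ and $t$ near $0$. All statements are local, so $\Omega$ may be replaced by a smaller disc.

Let $\mathcal M$ be the field of meromorphic functions on $\Omega$. Let $k$ be the algebraically closed field of convergent Puiseux series in $t$, which we evaluate at small $t>0$. A function has *finite rank* if it is a finite sum $\sum a_i(\phi)b_i(t)$ with $a_i\in\mathcal M$ and $b_i\in k$.

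A *sparsity revealing matrix* of order $n$ and length $N$ is an expression
$$B(f)=\sum_{j=0}^N f_jB_j,\qquad B_j\in\mathbb C^{n\times n}, \tag{2}$$
that has rank at most one for every one-term sum and is invertible for some $n$-term sum. Its rank then equals the number of terms of a generic sum with at most $n$ terms. The $B_j$ may depend arbitrarily on $n$ and $\Delta$. The matrix is *lossless* if $B_1,\ldots,B_N$ are linearly independent, as for the Hankel matrix. Each pencil in [7] contains a sparsity revealing matrix.

We call $g$ *multiscale at rate $\rho$* if, for every sufficiently large $n$, there are arbitrarily small $\Delta>0$ admitting a sparsity revealing matrix of order $n$ and length $N\le\rho n$.

### 2.2 Cauchy kernels

Let $X$ be a compact Riemann surface of genus $\gamma$, and write $L(D)$ for the Riemann–Roch space of a divisor $D$. Fix $D$ of degree $\gamma-1$ with $L(D)=0$.

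A *moving point* $y(t)$ is a nonconstant point of $X$ with coordinates in $k$. The space $L(D+y)$ is spanned over $k$ by one function $S_y$, which has a simple pole at $y$ and no other moving pole. For a nonconstant holomorphic map $x:\Omega\to X$, we call $S_{y(t)}(x(\phi))$ a *Cauchy kernel*. It is the classical Szegő kernel [17] up to normalization. In genus $0$ and $1$ it equals, up to a factor depending on $x$,
$$\frac1{x-y}\qquad\text{and}\qquad\frac{\vartheta(y-x+\eta)}{\vartheta(y-x)},$$
where $\vartheta$ is the odd theta function and $\eta$ is not a lattice point.

Products of Riemann–Roch spaces are used in decoding algebraic geometry codes [18]. Here they give a pencil.

**Theorem 1.** *Let $g=a(\phi)b(t)S_{y(t)}(x(\phi))$ with $a\in\mathcal M^*$ and $b\in k^*$. Let $\lambda$ be a meromorphic function of degree $\kappa\ge1$ on $X$. For every $n$ and all sufficiently small $\Delta>0$ there are $n\times n$ matrices, linear in $f_1,\ldots,f_N$ with $N=2n+\gamma+\kappa-1$, which for generic $\phi_i$ factorize as*
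$$B(f)=U\operatorname{diag}\big(\alpha_ia(\phi_i)\big)W^T,\qquad A(f)=U\operatorname{diag}\big(\alpha_ia(\phi_i)\lambda(x_i)\big)W^T. \tag{3}$$
*Here $x_i=x(\phi_i)$, and $U,W$ are invertible.*

*Proof.* For small $\Delta$ the points $y_j=y(j\Delta)$, $1\le j\le N$, are distinct and avoid $D$. Hence the functions $g(\phi;j\Delta)/a(\phi)$ form a basis of $L(D')$, where $D'=D+\sum y_j$.

Write $D'=D_1+D_2+(\lambda)_\infty$ with $\deg D_1=\deg D_2=n+\gamma-1$. By Riemann–Roch there are independent $u_1,\ldots,u_n\in L(D_1)$ and independent $w_1,\ldots,w_n\in L(D_2)$. Expand $u_lw_m$ and $\lambda u_lw_m$ in the basis of $L(D')$. The same combinations of samples are the entries of $B(f)$ and $A(f)$, with $U=(u_l(x_i))$ and $W=(w_l(x_i))$. $\Box$

The generalized eigenvalues are the $\lambda(x_i)$. For the corresponding eigenvector $v_i$, the vector $B(f)v_i$ is proportional to $(u_l(x_i))_l$, which determines $x_i$ when $n\ge\gamma+2$.

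### 2.3 The classification

Throughout, $\mu$ denotes a nonconstant holomorphic function of $\phi$.

**Theorem 2.** *Let the kernel $g$ be multiscale at a rate $\rho<7/3$, or multiscale with lossless matrices at a rate $\rho<3$. Then*
$$g(\phi;t)=a(\phi)\,b(t)\,h(\phi;t)+\text{(a function of finite rank)}, \tag{4}$$
*where $a\in\mathcal M^*$, $b\in k^*$, and $h$ is $\exp(\mu t)$, $\cosh(\mu t)$, $\sinh(\mu t)$ or a Cauchy kernel.*

Conversely, each of these functions $h$ has pencils from $2n+O(1)$ samples at all small steps, by [7] and Theorem 1. Section 7.1 shows that the lossless statement fails for $\rho=3$.

The proof occupies Sections 3–5. We may assume $\rho\ge2$.

## 3 The sampling step as a variable

### 3.1 Dilation operators

Let $K$ be the field of functions that are meromorphic in $(\phi,t^{1/q})$, for some $q$, on the product of $\Omega$ and a small disc around $0$. Each $u\in K$ has an expansion $\sum_su_s(\phi)t^s$ with $u_s\in\mathcal M$. It has finite rank exactly when the $u_s$ span a finite-dimensional space over $\mathbb C$. Comparing coefficients shows that $k$ and $\mathcal M$ are linearly disjoint over $\mathbb C$.

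For $r\in\mathbb Q^+$ let $\theta_r$ be the automorphism $t\mapsto rt$ of $K$. For $u\ne0$ and $r\ne1$ we have
$$\theta_ru=cu,\ c\in\mathbb C\ \Longrightarrow\ u=u_s(\phi)t^s,\ c=r^s;\qquad\quad \theta_ru\in ku\ \Longrightarrow\ u=a(\phi)b(t). \tag{5}$$
The first implication is read from the expansion. The second follows by applying it to $u(\phi;t)/u(\phi_0;t)$.

Let $\mathcal R$ be the ring of finite sums $\sum c_r\theta_r$ with $c_r\in k$. Looking at the largest $r$ shows that it has no zero divisors.

**Lemma 1.** *If $0\ne P\in\mathcal R$, $u\in K$ and $Pu$ has finite rank, then $u$ has finite rank.*

*Proof.* Multiply $P=\sum c_r\theta_r$ by a power of $t$ so that the $c_r(0)$ are finite and not all zero. The coefficient of $t^s$ in $Pu$ is $\big(\sum c_r(0)r^s\big)u_s$ plus a combination of earlier coefficients of $u$. The scalar factor is nonzero for large $s$. So the coefficients of $Pu$ and finitely many $u_s$ span all the $u_s$. $\Box$

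Our kernel does not have finite rank, since otherwise the rank of $B(f)$ would be bounded independently of $n$. Put $\psi_j=g(\phi;jt)$, omitting $\psi_0$ if it vanishes. By Lemma 1 the $\psi_j$ are linearly independent over $k$. Let $V_N$ be the $k$-span of those with $j\le N$. For $k$-subspaces $U,W\subset K$, write $UW$ for the span of the products.

**Lemma 2.** *For large $n$ there are $N\le\rho n$ and $n$-dimensional $k$-spaces $U,W\subset K$ with $E_n:=UW\subset V_N$. In the lossless case, $E_n$ has codimension at most one in $V_N$.*

*Proof.* Choose steps tending to $0$ that have the same length $N$, and regard the entries of the $B_j$ as unknowns.

The $2\times2$ minors of $\sum_jg(\phi;jt)B_j$, for all $\phi\in\Omega$, are quadratic forms over the field $k_0$ of convergent Laurent series. Finitely many of them span the others, and we require these to vanish. We also require $\det\sum c_jB_j=1$, with new unknowns $c_j$. In the lossless case we pass to a subsequence and require that one fixed minor witnessing the independence of $B_1,\ldots,B_N$ has an inverse.

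This finite polynomial system has complex solutions at our steps. If it had no solution over $k$, the Nullstellensatz would give a certificate over $k_0$. That certificate specializes at every small $t\neq0$, which is impossible.

A solution over $k$ gives $\sum\psi_jB_j=uw^T$ with $u,w\in K^n$. A $k$-linear relation among the entries of $u$ would annihilate every $B_j$ from the left, since the $\psi_j$ are independent. This contradicts the determinant condition, and the same holds for $w$. Take for $U$ and $W$ the spans of these entries. The dimension of $UW$ equals that of the span of the $B_j$, which gives the last assertion. $\Box$

### 3.2 The underlying curve

For a $k$-subspace $E\subset K$, let $k\langle E\rangle$ be the field generated over $k$ by the quotients of its elements. Suppose that $E$ is finite-dimensional and $F=k\langle E\rangle$ is a function field in one variable. The degree of the linear system $E$, with base points removed, is
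$$\deg E=\sum_p\ \max_{0\ne u\in E}\operatorname{ord}_p(u_0/u).$$
Here $p$ runs over the places of $F/k$ and $u_0$ is any nonzero element of $E$. All terms are nonnegative. A subspace $E'$ of dimension at least two satisfies
$$[F:k\langle E'\rangle]\,(\dim E'-1)\le\deg E. \tag{6}$$

**Lemma 3.** *Let $U,W\subset K$ have dimension $n\ge3$, and let $E=UW$. Then $\dim E\ge2n-1$. If $\dim E\le3n-4$, then $k\langle E\rangle$ is a function field in one variable and*
$$\deg E\le2(\dim E-n). \tag{7}$$

The proof is in the Appendix. The lemma applies to $E_n$ for large $n$.

### 3.3 Comparing scales

**Lemma 4.** *There are a function field $F/k$ in one variable and $w\in K^*$ such that $k\langle E_n\rangle=F$ and $E_n\subset wF$ for all large $n$. Moreover,*
$$\theta_\sigma F\subset F,\qquad\theta_\sigma w\in wF\quad(\sigma=2,3),\qquad[F:\theta_2F]\le2.$$

*Proof.* By (6) and (7), a subspace of codimension at most $n-2$ in $E_n$ generates the same field as $E_n$. The same is true for $\theta_\sigma E_n$.

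Both $E_n$ and $E_{n+1}$ have codimension at most $(\rho-2)n+O(1)\le n-2$ in $V_{\rho(n+1)}$. Their intersection therefore generates both fields. This gives $F$ and $w$.

Suppose $\rho<7/3$. The space $V_{\sigma\rho n}$ contains $\theta_\sigma E_n$. It also contains $E_{\sigma n}$, with codimension at most $\sigma(\rho-2)n+2\le n-2$. So $\theta_\sigma E_n\cap E_{\sigma n}$ generates $\theta_\sigma F$, which proves the two inclusions.

For the index, put $E'=\theta_2E_n\cap E_{2n}$ and $\xi=\dim E_{2n}-2n\ge2n-1$. For large $n$,
$$\dim E'-1\ge\xi-2(\rho-2)n-3>\tfrac23\xi,\qquad\deg E_{2n}\le2\xi.$$
Hence $[F:\theta_2F]<3$ by (6).

In the lossless case, $\theta_\sigma E_n\cap E_m$ has codimension at most one in $\theta_\sigma E_n$ when $m$ is large. This gives the inclusions. Further, $\dim(\theta_2E_n\cap E_n)\ge N/2-3$, while $\deg E_n\le2(N+1-n)\le4N/3+2$. Again (6) gives $[F:\theta_2F]<3$. $\Box$

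## 4 Function fields stable under dilation

**Proposition 1.** *Let $F\subset K$ be a function field in one variable over $k$, with $\theta_2F\subset F$, $\theta_3F\subset F$ and $[F:\theta_2F]\le2$. Then one of the following holds:*

- *(i) $F=kF_0$, where $F_0\subset\mathcal M$ is the function field of a compact Riemann surface $X$, embedded through a nonconstant holomorphic map $x:\Omega\to X$;*
- *(ii) $F=k(\exp\mu t)$;*
- *(iii) $F=k(\cosh\mu t)$.*

*Proof.* Write $F_r=\theta_rF$.

*The invariant case.* Suppose that $F_r=F$ for some $r\ne1$. The order of vanishing along a line $\phi=\phi_0$ defines a place $p$ of $F$ fixed by $\theta_r$. For large $m$, the space $L(mp)$ generates $F$ and is stable under $\theta_r$. Evaluation at suitable $\phi_1,\ldots,\phi_l$ identifies it with $k^l$ and commutes with $\theta_r$. The dual basis is thus fixed by $\theta_r$, and lies in $\mathcal M$ by (5). By linear disjointness it generates a field $F_0$ of transcendence degree one over $\mathbb C$. This is (i).

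*Two independent dilations.* Assume from now on that $F_r\neq F$ for all $r\ne1$. Then $[F:F_2]=2$. Start from $r=3$ and halve $r$ as long as $F_r\subset F_2$. Each step halves $[F:F_r]$, so we reach an $r$ with
$$F_r\subset F,\qquad F_rF_2=F,\qquad[F:F_r]\ge2.$$
Let $s$ run over the powers of $2$. From $F_s=F_{rs}F_{2s}\subset F_rF_{2s}$ we get $F=F_rF_s$ by induction. Since $[F_r:F_{rs}]=[F:F_s]$, it follows that $F=F_r\otimes_{F_{rs}}F_s$.

Whenever $F_\sigma\subset F$, define a surjective map $T_\sigma$ on places, and indices $e_\sigma$, by
$$\operatorname{ord}_p(\theta_\sigma u)=e_\sigma(p)\operatorname{ord}_{T_\sigma p}(u).$$
Let $\gamma$ be the genus of $F$. For a function $\nu$ from places to $\mathbb N\cup\{\infty\}$ that equals $1$ almost everywhere, put $\chi(\nu)=2-2\gamma-\sum_q(1-1/\nu(q))$. The Riemann–Hurwitz formula gives
$$\big([F:F_\sigma]-1\big)\chi(\nu)=\sum_q\left(\frac{e_\sigma(q)}{\nu(T_\sigma q)}-\frac1{\nu(q)}\right). \tag{8}$$

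Set $\nu_s(q)=\operatorname{lcm}\{e_s(p):T_sp=q\}$. If $T_sp'=T_rq$, the tensor product provides a place $p$ with $T_rp=p'$ and $T_sp=q$. Then $e_r(p)e_s(p')=e_s(p)e_r(q)$. Hence $\nu_s(T_rq)$ divides $e_r(q)\nu_s(q)$, and (8) with $\sigma=r$ yields $\chi(\nu_s)\ge0$.

Also, $\nu_s$ divides $\nu_{2s}$, and $e_2(q)\nu_s(q)$ divides $\nu_{2s}(T_2q)$. So $\nu=\lim\nu_s$ exceeds $1$ at no more than four places, and satisfies $\chi(\nu)\ge0$ and $e_2(q)\nu(q)\le\nu(T_2q)$. Now (8) with $\sigma=2$ forces
$$\chi(\nu)=0,\qquad\nu(T_2q)=e_2(q)\nu(q)\quad\text{for all }q. \tag{9}$$

*The possible maps.* By Lemma 5 below, $\nu$ takes the value $\infty$. Hence $\gamma=0$, and the values of $\nu$ other than $1$ are $(\infty,\infty)$ or $(2,2,\infty)$. Choose a generator $v$ of $F$ that places these points at $0,\infty$ or at $-1,1,\infty$, respectively.

In the first case, (9) gives $\theta_2v=cv^{\pm2}$ with $c\in k^*$, and we put $z=v$. In the second case it gives $\theta_2v=\pm(2v^2-1)$, and we absorb the sign into $v$. After shrinking $\Omega$ we can then write $v=(z+1/z)/2$ with $z\in K$, so that $\theta_2z=z^{\pm2}$.

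In both cases $\theta_2$ multiplies the nonzero function $\partial_\phi z/z$ by $\pm2$. By (5), the sign is positive and $\partial_\phi z/z=\mu'(\phi)t$. Thus $z=\beta(t)\exp(\mu t)$ with $\beta\in k^*$, and the first case is (ii). In the second case $\beta(2t)=\beta(t)^2$, so $\beta=\exp(\mu_0t)$ with $\mu_0$ constant. Absorbing $\mu_0$ into $\mu$ gives (iii). $\Box$

The following lemma excludes elliptic curves and Lattès maps. It is proved in the Appendix.

**Lemma 5.** *If $[F:\theta_2F]=2$, then no everywhere finite $\nu$ satisfies (9).*

## 5 Identifying the building block

### 5.1 Normalization

In cases (ii) and (iii), write $z=\exp(\mu t)$.

**Lemma 6.** *There is an $a\in\mathcal M^*$ with $w\in aF$ in case (i), and $w\in a\,k(z)$ in cases (ii) and (iii).*

The proof is in the Appendix. We divide $g$ and $w$ by $a$, so that $E_n$ lies in $F$ or in $k(z)$.

In case (iii), let $u\mapsto u^*$ be the substitution $z\mapsto1/z$. Since $\theta_2w/w\in F$, the quotient $w^*/w$ is fixed by $\theta_2$. As $\theta_2$ doubles degrees in $z$, this quotient lies in $k$, and so equals a sign $\epsilon$. Hence $u^*=\epsilon u$ for all $u\in E_n$.

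Say that $\sum_{i=1}^jc_i\psi_i$ with $c_j\ne0$ has *index* $j$. Let $J$ be the set of indices occurring in $E_n$. Choose $u_j\in E_n$ of index $j$ for each $j\in J$, and put $j_0=\min J$. Discarding $\psi_0$ costs at most one dimension, so Lemma 3 gives
$$J\subset[1,3n],\qquad|J|\ge2n-2,\qquad\deg E_n\le2|J|-2n+2. \tag{10}$$
If $c$ is rational but not an integer, then $cj$ is an integer for at most $3n/2$ indices $j\in J$. For large $n$ this is fewer than $|J|$.

### 5.2 Leading singularities

We do not know that $g$ itself lies in $F$ or $k(z)$. Nevertheless, poles and exponents can be assigned to it.

Call a function on $\mathbb Q^+$, with values in a $k$-vector space, *admissible* if its support has only finitely many elements above each positive bound. The ring $\mathcal R$ acts on such functions by
$$(P\varphi)(r)=\sum_j\theta_{1/r}(c_j)\,\varphi(r/j),\qquad P=\sum_jc_j\theta_j. \tag{11}$$

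**Lemma 7.** *Let $\mathcal F\subset K$ be an $\mathcal R$-module containing $Pg$ for some $P\ne0$. Let $\ell$ be a $k$-linear map on $\mathcal F$ such that $\hat u(r):=\ell(\theta_{1/r}u)$ is admissible for every $u\in\mathcal F$. Then there is a unique admissible $\hat g$ with $\widehat{Qg}=Q\hat g$ whenever $Q\in\mathcal R$ and $Qg\in\mathcal F$.*

*Let $r_1>r_2$ be the two largest elements of its support, as far as they exist, and let $u\in\mathcal F$ have index $j$.*

- *(a) The largest element of the support of $\hat u$ is $jr_1$, and $\hat u(jr_1)\in k^*\hat g(r_1)$.*
- *(b) If $jr_2/r_1\notin\mathbb Z$, then $\hat u(jr_2)\ne0$, while $\hat v(jr_2)=0$ for every $v\in\mathcal F$ of smaller index.*

*Proof.* Every nonzero operator acts bijectively on admissible functions. Indeed, it factors as $c\theta_j(1-P')$, where $P'$ involves only dilations by factors less than $1$. The series $\sum_mP'^m\varphi$ has finitely many nonzero terms above each positive bound, and inverts $1-P'$.

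Note that $\widehat{Qu}=Q\hat u$ for $u\in\mathcal F$. We must define $\hat g=P^{-1}\widehat{Pg}$.

Given $Q\ne0$ with $Qg\in\mathcal F$, there are nonzero $P_1,Q_1\in\mathcal R$ with $P_1P=Q_1Q$. To see this, place the supports of $P$ and $Q$ in a subgroup $\mathbb Z^d$ of $\mathbb Q^+$, and seek $P_1,Q_1$ supported in a box of side $M$. There are $2M^d$ unknowns and only $(M+O(1))^d$ homogeneous linear equations. Therefore
$$Q_1\widehat{Qg}=P_1\widehat{Pg}=P_1P\hat g=Q_1Q\hat g,$$
and we cancel $Q_1$.

Assertion (a) follows from (11). For (b), an index $i<j$ can contribute at $jr_2$ only if $jr_2/i=r_1$, which is excluded. $\Box$

We first apply this to principal parts. Let $Y$ be a set of points, each lying over a place of $F$, on which $\mathbb Q^+$ acts freely and compatibly with orders of poles. In each orbit choose a point $y$, and take for $\ell$ the principal part at $y$. Then $\hat u(r)\ne0$ means that $u$ has a pole at $\theta_ry$.

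We call $\theta_ry$ a *pole of $g$* if $\hat g(r)\ne0$. The points belonging to $r_1$ and $r_2$ are the first and second poles in their orbit. By Lemma 7, for $j\in J$ with $j>j_0$, the quotient $u_j/u_{j_0}$ has the following poles.

- **(A)** If $g$ has first poles $y_1,y_2$ in two orbits: poles at $\theta_jy_1$ and $\theta_jy_2$.
- **(B)** If $g$ has a first pole $y_1$ and a second pole $y_2$ in one orbit: a pole at $\theta_jy_1$, and also at $\theta_jy_2$ unless $jr_2/r_1\in\mathbb Z$.
- **(C)** If a first pole $y_1$ is multiple: a multiple pole at $\theta_jy_1$.

In each situation the listed points are distinct. Suppose that, apart from boundedly many $j$, they lie over distinct places of $F$. Then
$$\deg E_n\ge2|J|-\tfrac32n-O(1), \tag{12}$$
which contradicts (10) for large $n$.

### 5.3 Cauchy kernels

In case (i), take $\mathcal F=F$ and let $Y$ consist of the moving points of $X$. These are places of $F$, and $\mathbb Q^+$ acts freely on them by (5). Each $\hat u$ has finite support. Thus (12) excludes (A), (B) and (C), and $g$ has at most one pole $y$, which is simple.

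Choose $b\in k$ such that $bS_y$ has the principal part assigned to $g$. Take $b=0$ if there is no pole. For $Pg=u_{j_0}$, the function $P(g-bS_y)\in F$ has no moving poles. It therefore lies in the Riemann–Roch space of a constant divisor, and has finite rank.

By Lemma 1, $g-bS_y$ has finite rank. In particular $b\ne0$, and we have (4).

### 5.4 Exponential and hyperbolic functions

In cases (ii) and (iii), we first show that every element of $\mathcal Rg\cap k(z)$ is a Laurent polynomial in $z$.

Take $\mathcal F=\bigcup_Mk(z^{1/M})$, with $z^r=\exp(r\mu t)$. Let $Y$ consist of the nonconstant functions $y=t^{-1}\log c(t)$, for $c\in k^*$ and any branch of the logarithm. Thus
$$y=\frac{s\log t+c_0}{t}+\text{higher powers of }t.$$
The group $\mathbb Q^+$ acts freely on $Y$. Since $\exp(ryt)\in k^*$ for rational $r$, each element of $\mathcal F$ has a Laurent expansion in $\mu-y$ with coefficients in $k$. This defines principal parts.

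The poles of an element of $k(z^{1/M})$ lie in finitely many classes modulo $2\pi\mathrm iM\mathbb Z/t$. If a class contains two points of the orbit of $y$, then $y=c_0/t+c_1$ with constants $c_0\ne0$ and $c_1$. The class then contains $\theta_ry$ for only finitely many $r$ above any positive bound. This proves admissibility.

Suppose that some $Pg\in k(z)$ has a pole at a point of $k^*$. It then has infinitely many poles in $Y$, and by (11) so has $g$. Hence either (B) occurs, or (A) occurs with $-y_1$ outside the orbit of $y_2$.

Two points of $Y$ lie over the same place of $F$ only if their difference or their sum lies in $2\pi\mathrm i\mathbb Z/t$. The coefficient of $1/t$ in $\theta_jy_i$ tends to $0$ as $j\to\infty$. So, beyond a fixed bound on $j$, that difference or sum would have to vanish. The difference does not, since the listed points are distinct. The sum does not vanish within one orbit, where leading terms are positive multiples of each other, nor across the two chosen orbits. Thus (12) applies, a contradiction.

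Now apply Lemma 7 again. Let $\mathcal F$ be the $k$-span of the $z^r$, $r\in\mathbb Q$, and let $\ell_\pm$ be the coefficient of $z^{\pm1}$. Here $\hat u_\pm(r)\ne0$ means that $z^{\pm r}$ occurs in $u$. Let $m_\pm$ be the largest element of the support of $\hat g_\pm$, or $0$ if the support is empty.

If $m_\pm>0$, the corresponding extreme exponent of $u_j$ is $\pm jm_\pm$. This is an integer for every $j\in J$, so $m_\pm$ is an integer.

- In case (ii), the places $z=\infty$ and $z=0$ give $\deg E_n\ge(m_++m_-)(|J|-1)$. By (10), $m_++m_-\le1$.
- In case (iii), $\hat g_-=\epsilon\hat g_+$, and the place at infinity gives $\deg E_n\ge m_+(|J|-1)$. So $m_+=m_-\le1$.

A second support point $r_2<1$ would, by Lemma 7(b), produce a nonintegral exponent in some $u_j$. Hence both $\hat g_\pm$ are supported in $\{1\}$.

Put $g^0=\hat g_+(1)z+\hat g_-(1)z^{-1}$. Then
$$P(g-g^0)\in k\qquad\text{whenever }Pg\in k(z). \tag{13}$$
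By Lemma 1, $g-g^0$ has finite rank, so $g^0\neq0$. In case (ii), $g^0=b\exp(\pm\mu t)$. In case (iii), $g^0$ is $b\cosh(\mu t)$ or $b\sinh(\mu t)$, according to $\epsilon$. This completes the proof of Theorem 2. $\Box$

## 6 The minimal number of samples

With exactly $2n$ samples, the existence of a matrix need not be assumed. Say that $2n$ samples allow *rational reconstruction* if, for some nonconstant holomorphic $\lambda$, the coefficients of the Prony polynomial $\prod_i(\zeta-\lambda(\phi_i))$ are rational functions of these samples for generic $\alpha_i,\phi_i$. Both $\lambda$ and the rational functions may depend on $n$ and $\Delta$.

Below, $x\in\mathcal M$ and $y\in k$ are nonconstant, and $a\in\mathcal M^*$, $b\in k^*$, $c\in k$, $\mu_0\in\mathbb C$.

**Theorem 3.** *Let $g$ be a kernel.*

*(a) The samples $f_1,\ldots,f_{2n}$ allow rational reconstruction, for all large $n$ and at arbitrarily small steps, if and only if $g=a(\phi)b(t)h$, where $h$ is one of*
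$$e^{\mu t},\qquad e^{\mu t}-1,\qquad\sinh\mu t,\qquad\cosh\mu t-\cosh\mu_0t,\qquad\frac1{x(\phi)-y(t)}.$$

*(b) Let $g(\phi;0)\not\equiv0$. The same holds for $f_0,\ldots,f_{2n-1}$ if and only if $g=g(\phi;0)\big(b(t)h+c(t)\big)$, where $h$ is one of*
$$e^{\mu t},\qquad\cosh\mu t,\qquad\frac1{x(\phi)-y(t)}.$$

*In all these cases an $n\times n$ linear pencil performs the reconstruction, for every $n$ and all sufficiently small $\Delta$.*

We use a theorem of Catalano-Johnson, in the form [19, Theorem 6.1]: an irreducible nondegenerate curve in $\mathbb P^{2n-1}$ with exactly one $n$-secant $(n-1)$-plane through a general point is a rational normal curve.

*Proof.* In each listed case, the $2n$ functions $g(\phi;j\Delta)$ span a space with a basis $w,w\xi,\ldots,w\xi^{2n-1}$, where $\xi$ is $e^{\mu\Delta}$, $\cosh\mu\Delta$ or $x$. Linear combinations of the samples then give the sums $\sum_i\alpha_iw(\phi_i)\xi(\phi_i)^l$ for $l<2n$. The Hankel pencil applies to these. This proves sufficiency.

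*Reduction to a pencil.* Assume rational reconstruction. Data in a space of bounded dimension cannot determine $n$ independent values for all $n$, so $g$ does not have finite rank. By Lemma 1, for small $\Delta$ the vector $v(\phi)$ of samples of one term has linearly independent components.

Let $\Gamma\subset\mathbb C\times\mathbb P^{2n-1}$ be the Zariski closure of the points $(\lambda(\phi),[v(\phi)])$. It is irreducible, and the reconstruction identity persists for generic $n$-tuples of its points. The reconstruction map from $\mathbb C^{2n}$ to $\mathbb C^n$ is dominant, so its generic fibres have dimension $n$.

Take generic $\zeta_1,\ldots,\zeta_n$ and components $\Gamma_i$ of the fibres of $\Gamma$ over them. The sums $\sum\alpha_iv_i$ with $[v_i]\in\Gamma_i$ form an irreducible set in the closure of one fibre of the reconstruction map. By dimension, this set lies in a single span $\langle v_1,\ldots,v_n\rangle$ with generic $[v_i]\in\Gamma_i$. That span thus contains $\Gamma_1$. Two independent generic choices of $\zeta_2,\ldots,\zeta_n$ and $v_2,\ldots,v_n$ give spans meeting only in $\mathbb Cv_1$. So $\Gamma_1$ is a point, and $\Gamma$ is a curve.

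The $n$-secant planes of its projection fill $\mathbb P^{2n-1}$, since curves are never secant defective. By dimension, those through a general point come from generic tuples, which must have the same values $\zeta_i$. Only finitely many tuples have given values, and a general point of one of their planes lies on no other. The projection of $\Gamma$ is therefore a rational normal curve.

So an invertible matrix turns $v$ into a vector whose Hankel matrix with two rows has rank one. As in Lemma 2, such a matrix also exists over $k$. The span $V$ of the $2n$ relevant $\psi_j$ thus has a basis $w,w\xi,\ldots,w\xi^{2n-1}$ in $K$. Sections 3.2–5.4 apply with $\rho=2$ and with $E_n$ spanned by the first $2n-1$ basis elements. In addition, $F$ now has genus $0$, $V\subset wF$ and $\deg V=2n-1$. Divide by $a$ as before.

*Cases (ii) and (iii).* We may take $P=1$ in (13). Thus either $g=b\sinh\mu t$ with $\epsilon=-1$, or $g=bh+c$ with $h=e^{\mu t}$ or $h=\cosh\mu t$.

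In (b), the nonzero function $\psi_0\in k(z)$ is fixed by $\theta_2$, and so is constant. This excludes $\epsilon=-1$ and gives the stated form.

In (a), suppose $g=bh+c$. Then $V$ consists of polynomials in $h$ with largest degree $2n$. Since $\deg V=2n-1$, they have a common zero, which must be $\zeta=-c/b$. For $h=e^{\mu t}$ this gives $\theta_2\zeta=\zeta^2$, so $\zeta=0$ or $\zeta=e^{\mu_0t}$. These are the first two entries of the list, after changing $b$ and $\mu$.

For $h=\cosh\mu t$, write $\zeta=(\eta+1/\eta)/2$. Then $\theta_j\eta=\eta^{\pm j}$ for $j=2,3$. Hence $\eta(0)^3=\eta(0)^4=1$, so $\eta(0)=1$. Applying (5) to $\log\eta$ gives $\zeta=\cosh\mu_0t$.

*Case (i).* Here $g\in k(x)$ has exactly one moving pole $y$, which is simple.

In (a), let $g$ have $d$ moving zeros. For large $n$ the $\psi_j$ have no common moving zero, so $\deg V=2n-1+d$. Hence $d=0$. Then $(x-y)g$ has a constant divisor, and is a product of a function of $x$ and a function of $t$.

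In (b), divide by $\psi_0\in\mathbb C(x)$, so that $1\in V$. The moving poles already contribute $2n-1$ to $\deg V$. So $g$ has no other pole, and $g=c+b/(x-y)$. $\Box$

The spread polynomials of [7] correspond to the fourth entry of (a), with $\mu_0=0$.

## 7 Illustrations

Two observations make (4) easy to test.

First, if $u_+$, $u_-$ and $u_+e^{\mu t}+u_-e^{-\mu t}$ all have finite rank, then $u_+=u_-=0$. Otherwise the functions $e^{\mu(\phi)t}$, for all small $t>0$, would be algebraic over one finitely generated extension of $\mathbb C$. But they are algebraically independent for rationally independent values of $t$.

Second, in the Cauchy case, $F_0$, $a$ and the coefficients of the remainder lie in the field generated by the Taylor coefficients of $g$. Indeed, all elements of $F$ and $wF$ have their expansion coefficients in that field. For the kernels below, (4) therefore extends to all $\phi\in\mathbb C$, and $x$ omits at most two points of $X$ by Picard's theorem. So for all but countably many small $t>0$, the set $x^{-1}(y(t))$ is nonempty and consists of simple poles of $g(\cdot\,;t)$. All other poles lie in a fixed countable set.

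### 7.1 Dilates, and optimality of the rate 3

**Corollary 1.** *Let $G$ be entire, and let $G(\phi t)$ have the form (4), as it does under the hypotheses of Theorem 2. Then*
$$G(s)=Cs^mH(cs)+\text{(a Laurent polynomial)},$$
*with $C,c\in\mathbb C^*$, $m\in\mathbb Z$ and $H\in\{\exp,\cosh,\sinh\}$.*

*Proof.* There are no poles, so the Cauchy case does not occur. The operator $t\partial_t-\phi\partial_\phi$ annihilates $g$ and preserves finite rank. By the first observation it annihilates each term $abe^{\pm\mu t}$ present in (4), that is,
$$tb'/b-\phi a'/a\pm t(\mu-\phi\mu')=0.$$
Hence $\mu=c\phi+c_0$, with $c_0=0$ if both signs occur, and $abe^{c_0t}=C(\phi t)^m$. The remainder is a series in $\phi t$ of finite rank, so it has finitely many terms. As $G$ is a power series, $m$ is an integer. $\Box$

The Taylor coefficients show that neither the Bessel function $J_0$ nor $G(s)=\cos s+\sin s$ has this form. For the latter, however,
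$$G(s+s')+G(s-s')=2G(s)\cos s'.$$
Therefore
$$\big(f_{p+q}+f_{p-q}\big),\qquad n\le p\le2n-1,\quad0\le q\le n-1,$$
is a sparsity revealing matrix of length $3n-2$ at every step. It is lossless, because its first column, first row and last row determine $f_1,\ldots,f_{3n-2}$. So the condition $\rho<3$ in Theorem 2 cannot be relaxed.

### 7.2 Peak shapes

**Corollary 2.** *Let $G$ be meromorphic on $\mathbb C$, and let $G(t-\phi)$ satisfy the hypotheses of Theorem 2. Then one of the following holds:*

- *$G(s)=C\exp(ps^2+qs)$ plus an exponential polynomial, with $Cp\ne0$;*
- *the poles of $G$ are simple and form a coset of a discrete subgroup $\Lambda\subset\mathbb C$, and the residues are proportional to a homomorphism $\Lambda\to\mathbb C^*$.*

*Proof.* Outside the Cauchy case, the operator $\partial_t+\partial_\phi$ gives
$$a'/a+b'/b\pm(\mu+\mu't)=0$$
for each sign present. Only one sign is possible, and $\mu'$ is constant. So $abh$ is a Gaussian in $t-\phi$. The derivatives of the remainder span a finite-dimensional space, which makes it an exponential polynomial.

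In the Cauchy case, let $\Pi$ be the set of poles of $G$. For all but countably many small $t$ we have $t-\Pi=x^{-1}(y(t))$, and these poles are simple. Thus $x(t-s)=x(t-s')$ identically for $s,s'\in\Pi$, and $\Pi$ is a coset $s_0+\Lambda$ of the period group of $x$. The quotient of the residues at $s_0+\omega$ and $s_0$ is $a(t-s_0-\omega)/a(t-s_0)$. This is independent of $t$, and hence multiplicative in $\omega$. $\Box$

The poles of the gamma function do not form a coset. So its pencil in [7], which has no scale parameter, cannot have a multiscale version at these rates. The Airy function and the Lorentzian are excluded as well.

On the positive side, $\operatorname{sech}(t-\phi)$ is a normalized Cauchy kernel of genus $0$. The Jacobi functions sn, cn and dn have the form $Ce^{qs}\vartheta(s-s_0+\eta)/\vartheta(s-s_0)$. By Theorem 1 with $\lambda=\wp$, a generic sum of $n$ translates of any one of them, with known modulus, has an $n\times n$ pencil from $2n+2$ samples.

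## 8 Conclusion

The table lists the functions $h$ of Theorem 2, the number of samples that suffices for a pencil, and its eigenvalues. Chebyshev polynomials are taken in the angular variable, with the degree as a continuous parameter.

| $h$ | examples | samples | eigenvalues |
|---|---|---|---|
| $\exp(\mu t)$ | exponential, Gaussian | $2n$ | $\exp(\mu(\phi_i)\Delta)$ |
| $\cosh(\mu t)$ | cos, cosh, $T_m$ | $2n$ | $\cosh(\mu(\phi_i)\Delta)$ |
| $\sinh(\mu t)$ | sin, sinh, sinc, $U_m$ | $2n$ | $\cosh(\mu(\phi_i)\Delta)$ |
| Cauchy, genus $0$ | translates of $1/s$, sech | $2n$ | $x_i$ |
| Cauchy, genus $1$ | translates of sn, cn, dn | $2n+2$ | $\wp(x_i)$ |
| Cauchy, genus $\gamma$ | Szegő kernels | $2n+\gamma+\kappa-1$ | $\lambda(x_i)$ |

Three questions remain open. We do not know whether $7/3$ can be raised to $3$ without the lossless hypothesis. We have determined the permissible finite rank terms only for exactly $2n$ samples. Finally, matrices in which one term has rank greater than one are outside the scope of Theorem 2.

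## Appendix

*Proof of Lemma 3.* Over an algebraically closed field, the image of a bilinear map without zero divisors on spaces of dimensions $l$ and $m$ spans at least $l+m-1$ dimensions (Hopf's lemma [11, Ch. III]). This gives the first assertion.

Assume $\dim E\le3n-4$, and normalize so that $1\in U$ and $1\in W$. Put $F=k\langle U\rangle$ and $m=\dim(W\cap F)$. If $m<n$, apply Hopf's lemma to $W\cap F$ and to the image of $W$ in the $F$-vector space $K/F$. This gives
$$\dim E\ge(n+m-1)+(2n-m-1)=3n-2,$$
a contradiction. By symmetry, $k\langle U\rangle=k\langle W\rangle=F$.

Suppose that $F$ has transcendence degree one, and that $d=\deg U\ge\deg W$. Let $Z$ be the divisor of $d$ points cut out by a general $u\in U$. By the uniform position theorem [11, §III.1], subsets of $Z$ of equal size impose equally many conditions on any fixed linear system.

The set $Z$ imposes at least $n-1$ conditions on each of $U$ and $W$, because the sections vanishing on $Z$ form a space of dimension at most one. So any $n-1$ of its points impose independent conditions on each. Taking products, any $\min(d,2n-3)$ points impose independent conditions on $E$. Since $uW$ vanishes on $Z$,
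$$\dim E\ge n+\min(d,2n-3).$$
Hence $d\le\dim E-n$, and $\deg E=\deg U+\deg W$ gives (7).

If the transcendence degree is larger, cut the variety in $\mathbb P^{n-1}$ defined by $U$ down to an irreducible curve, using general hypersurfaces of high degree. Restriction to this curve is injective on $E$, since the elements of $E$ are quotients of forms of bounded degree. The degree of the curve is arbitrarily large, which contradicts the bound just proved. $\Box$

*Proof of Lemma 5.* Suppose that $\nu$ is finite. Since $\chi(\nu)=0$, either $\gamma=1$ and $\nu\equiv1$, or $\gamma=0$ and the values other than $1$ are $(2,2,2,2)$, $(3,3,3)$, $(2,4,4)$ or $(2,3,6)$. So $F$ has a $12$-fold differential $\omega$ of order $-12(1-1/\nu(q))$ at each place $q$.

By (9), $\theta_2\omega$ has the same divisor, so $\theta_2\omega\in k\omega$. Expressing $\omega$ through $d\phi$ and using (5), we may rescale it and shrink $\Omega$ so that $\omega=(d\mu)^{12}$ with $\mu=\mu(\phi)$.

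Take $v\in F\setminus k$. The cyclic extension $\tilde F=F(dv/d\mu)\subset K$ has ramification index $\nu(q)$ over $q$. On it, $d\mu$ has neither zeros nor poles, so $\tilde F$ has genus one. Its subfield $\theta_2\tilde F$ has index two, and corresponds to the quotient by a point of order two.

Write the curve as $\eta^2=\zeta(\zeta^2+p\zeta+q)$, with that point at $(0,0)$ and $d\mu=d\zeta/\eta$. Put $q'=p^2-4q$. The quotient, with the same differential, is obtained by replacing $(p,q,q')$ with $(-2p,q',16q)$; see [20, Example III.4.5]. Up to numerical factors, the invariants $c_4$, $c_6$ and the discriminant of the curve with its differential are
$$I_4=q+q',\qquad I_6=p(2q'-q),\qquad I_{12}=q^2q'\ne0.$$
Since $\theta_2$ fixes $d\mu$, the invariants of the quotient are $\theta_2I_4$, $\theta_2I_6$ and $\theta_2I_{12}$. With $\xi=q'/q$, this means
$$\theta_2I_{12}=16\xi I_{12},\qquad(\xi+1)\theta_2I_4=(\xi+16)I_4,\qquad(2\xi-1)\theta_2I_6=2(\xi-32)I_6.$$

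For $c\in k^*$ of order $s$, the quotient $\theta_2c/c$ tends to the positive number $2^s$ as $t\to0$. The first equation thus shows that $\xi$ has a finite limit $\xi_0>0$. If $s$ is the order of $q$ and $\beta=2^s$, the first two equations give $16\xi_0=\beta^3$ and $\beta(\xi_0+1)=\xi_0+16$. Therefore
$$(\beta-4)(\beta^3+3\beta^2+12\beta+64)=0,$$
so $\beta=\xi_0=4$. Then $I_6\ne0$, because $p^2=q(\xi+4)$. The third equation gives $\theta_2I_6/I_6\to-8$, a contradiction. $\Box$

*Proof of Lemma 6.* Let $H_l$ be the divisor of $\theta_lw/w$. By (5), it suffices to modify $w$ by a factor in $F$, or in $k(z)$, so that $\theta_2w/w\in k$.

*Case (i).* Commutativity gives $(\theta_3-1)H_2=(\theta_2-1)H_3$. The divisors supported on moving points form a free module over the factorial ring $\mathbb Z[\theta_2^{\pm1},\theta_3^{\pm1}]$. Hence $H_2=(\theta_2-1)Z+Z_0$, with $Z_0$ constant.

As $t\to0$, the function $\theta_2w/w$ tends to a nonzero constant, so $H_2$ specializes to zero. So does $(\theta_2-1)Z$, whence $Z_0=0$.

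Let $\bar Z$ be the specialization of $Z$. The class of $Z-\bar Z$ is a $k$-point of the Jacobian fixed by $\theta_2$. It is therefore constant, and equal to its value $0$ at $t=0$. Divide $w$ by a function with divisor $Z-\bar Z$.

*Cases (ii) and (iii).* Work in $k(z)$ and restrict divisors to $k^*$. There $\theta_l$ acts by pullback under $T_l(c)=\theta_l^{-1}(c^l)$. Put $T=T_2$, and let $l$ be a power of $3$. Then
$$T_l^*H_2-H_2=(T^*-1)H_l. \tag{14}$$
The fibres of $T_l$ are cosets of the $l$-th roots of unity. Each of $T$ and $T_l$ maps fibres of the other bijectively onto fibres. In particular, pushforward by $T_l$ commutes with $T^*$.

Consider the grand orbits of $T$, the classes of the relation $T^mc=T^{m'}c'$. The number of points of a given grand orbit in a fibre of $T_l$ is bounded independently of $l$. Indeed, every power of $T$ is injective on that fibre. If two of its points $c,c'$ lie in the grand orbit, then $m\ne m'$, so $T_lc$ is preperiodic, and so is $c$. The grand orbit then contains exactly one cycle, into which a high power of $T$ injects the points in question.

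Fix a grand orbit $O$. Fibres of $T_l$ have $l$ points, and only finitely many grand orbits meet the support of $H_2$. So for large $l$ there is a grand orbit $O'$, mapped into $O$ by $T_l$, that avoids this support. The number $d$ of points of $O'$ over a point of $O$ is invariant under $T$, and so is a positive constant.

Restrict (14) to $O'$ and push forward by $T_l$. This shows that $d\,H_2|_O$ lies in the image of $T^*-1$. Summing over $O$ gives $H_2=(T^*-1)Z$ for a finite divisor $Z$ with rational coefficients.

The finite set on which $Z$ is not integral equals its own preimage under the two-to-one map $T$. It is therefore empty. Divide $w$ by a rational function with divisor $Z$ on $k^*$. Then $\theta_2w/w=cz^m$ with $c\in k^*$, and a further division by $z^m$ finishes the proof. $\Box$
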